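# A Short Proof of the Low-Dimensional Nelder-Mead Theorems for Strictly Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagarias, Reeds, Wright and Wright proved that, for a strictly convex function of two variables with bounded level sets, the diameters of the triangles generated by the standard Nelder-Mead algorithm tend to zero. We give a short proof, consisting of one compactness argument and one lattice argument. It applies with reflection coefficient 1 and any admissible expansion and contraction coefficients, and it shows as a corollary that the vertex values have a common limit. We also give short proofs of their one-dimensional theorems. Finally, we show that the planar theorem has no analogue in any dimension $n\ge3$, even for smooth strongly convex functions.

## 1. Introduction

The Nelder-Mead algorithm [8] searches for a minimizer of a function on $\mathbb R^n$ by moving a simplex, guided only by comparisons of function values. Its basic convergence theory, for strictly convex functions with bounded level sets, is due to Lagarias, Reeds, Wright and Wright [6]. Their central theorem says that in the plane, with the standard coefficients, the simplex diameters tend to zero. McKinnon [7] showed that the simplices may nevertheless converge to a point that is not the minimizer.

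The proof in [6] has three stages. First, the vertex values are shown to have a common limit, using a matrix recursion, singular value bounds, and an examination of move sequences of length up to seven. Second, a study of limiting triangles inscribed in a level curve shows that the areas tend to zero. Third, collapse to a segment is excluded. This is the only proof we know under these hypotheses. Lagarias, Poonen and Wright [5] invoke it in their analysis of the algorithm without expansions. Galántai [2] studies convergence through infinite matrix products; he also treats convex functions in [3], which we have not been able to compare with the present argument.

We treat the diameters directly and need none of the three stages. At an expansion or contraction, the gap in a certain convexity inequality is bounded by the decrease in function value. These decreases tend to zero, so the simplices at such iterations must become small. In the plane, the remaining moves preserve the diameter and stay on a lattice, so they cannot continue forever.

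The closest earlier idea is that of Gao and Han [4], who proved a descent inequality for expansions and contractions with the standard coefficients and a *uniformly* convex function. Our Lemma 3.2 is a qualitative form of their observation. It replaces their estimates by a passage to the limit, which requires only strict convexity and allows all coefficients. The position of the reflection point inside the expanded triangle, and the finiteness of runs of reflections, are also used in [6], there for limiting triangles. Lattice arguments are standard for pattern search methods [11].

For a strictly convex function with bounded level sets and a nondegenerate initial simplex, we prove the following. Here $\rho$ and $\chi$ are the reflection and expansion coefficients.

1. In dimension 1, both vertices converge to the minimizer if $\rho\chi\ge1$, and convergence is eventually $M$-step linear if $\rho=1$ (Theorems 4.1 and 4.2). These are Theorems 4.1 and 4.2 of [6].
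2. In dimension 2, if $\rho=1$, the diameters tend to zero and the vertex values have a common limit (Theorem 5.1 and Corollary 5.1). This contains Theorems 5.2 and 5.1 of [6].
3. In each dimension $n\ge3$, both conclusions of Result 2 can fail (Theorem 6.1). We have not seen this elsewhere.

Section 2 states the algorithm, and Section 3 proves two lemmas valid in every dimension. Sections 4, 5 and 6 prove the three results and are independent of one another. **The complete proof of the planar theorem is Section 3 together with the two paragraphs following Theorem 5.1.** No result of [6] is used.

## 2. The Nelder-Mead Algorithm

We use the version of the algorithm in [6]. Its coefficients are always assumed to satisfy

$$\rho>0,\qquad \chi>1,\qquad \chi>\rho,\qquad 0<\gamma<1,\qquad 0<\sigma<1.$$

The standard values are $\rho=1$, $\chi=2$ and $\gamma=\sigma=\frac12$.

At iteration $k\ge0$, label the vertices $x_1,\dots,x_{n+1}$ of the simplex $\Delta_k$ so that the values $f_i=f(x_i)$ satisfy $f_1\le\dots\le f_{n+1}$. Ties may be broken in any way. We add a superscript $(k)$ when necessary, and write $d_k=\operatorname{diam}(\Delta_k)$. Put

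$$\bar x=\frac1n\sum_{i=1}^n x_i,\qquad z(t)=\bar x+t(\bar x-x_{n+1}).$$

The trial points are

$$x_r=z(\rho),\qquad x_e=z(\rho\chi),\qquad x_c=z(\rho\gamma),\qquad x_{cc}=z(-\gamma),$$

and their function values are $f_r,f_e,f_c,f_{cc}$.

**One iteration.**

1. *Reflect.* If $f_1\le f_r<f_n$, accept $x_r$.
2. *Expand.* If $f_r<f_1$, accept $x_e$ when $f_e<f_r$, and accept $x_r$ otherwise.
3. *Contract outside.* If $f_n\le f_r<f_{n+1}$, accept $x_c$ when $f_c\le f_r$.
4. *Contract inside.* If $f_r\ge f_{n+1}$, accept $x_{cc}$ when $f_{cc}<f_{n+1}$.
5. *Shrink.* If no point has been accepted, replace every $x_i$ by $x_1+\sigma(x_i-x_1)$.

The accepted point, denoted by $v$, replaces $x_{n+1}$. An iteration is named after the point it accepts, so any iteration with $v=x_r$ is a *reflection*.

## 3. Properties of the Algorithm for Strictly Convex Functions

In Sections 3–5, $f:\mathbb R^n\to\mathbb R$ is strictly convex with bounded level sets, and $\Delta_0$ is nondegenerate. Thus $f$ is continuous, it has a unique minimizer $x_{\min}$, and the set $L=\{x: f(x)\le f^{(0)}_{n+1}\}$ is compact. If $p$ is a convex combination, with positive weights, of points $y_1,\dots,y_m$ that are not all equal, then

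$$f(p)<\max_j f(y_j).\tag{3.1}$$

**Lemma 3.1. (Descent.)** *No shrink occurs, and every $\Delta_k$ is nondegenerate and lies in $L$. The decreases $\delta_k=f^{(k)}_{n+1}-f(v^{(k)})$ are positive and tend to zero.*

**Proof.** Suppose that $\Delta_k$ is nondegenerate. We have $f(\bar x)\le f_n$. The point $x_c$ lies strictly between $\bar x$ and $x_r$, so (3.1) gives $f_c<f_r$ in Step 3. Likewise $x_{cc}$ lies strictly between $\bar x$ and $x_{n+1}$, so $f_{cc}<f_{n+1}$ in Step 4. Hence a point $v$ is always accepted, and in each case $f(v)<f_{n+1}$.

Since $v=z(t)$ with $t\ne0$, the next simplex is nondegenerate. The sum of the vertex values falls by $\delta_k$ at iteration $k$ and is bounded below, so $\delta_k\to0$. ∎

**Lemma 3.2. (Collapse at expansions and contractions.)** *For each $\epsilon>0$, only finitely many expansions and contractions occur with $d_k\ge\epsilon$. If $n=1$, the same is true of reflections.*

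**Proof.** For each of these moves, the table expresses a point $p$ as a convex combination, with fixed positive weights, of points $y_j$.

| Move | Point $p$ | Points $y_j$ |
|---|---|---|
| inside contraction | $x_{cc}=(1-\gamma)\bar x+\gamma x_{n+1}$ | $x_1,\dots,x_n,\ x_{n+1}$ |
| outside contraction | $x_c=(1-\gamma)\bar x+\gamma x_r$ | $x_1,\dots,x_n,\ x_r$ |
| expansion | $x_r=(1-\frac1\chi)\bar x+\frac1\chi x_e$ | $x_1,\dots,x_n,\ x_e$ |
| reflection, $n=1$ | $x_1=(\rho x_2+x_r)/(1+\rho)$ | $x_2,\ x_r$ |

By the acceptance rules, every row has $f(y_j)\le f_{n+1}$ for all $j$. Every row also has $f(v)\le f(p)$: for a contraction $v=p$, for an expansion $f_e<f_r$, and for a reflection with $n=1$ we have $f_r<f_1$. Therefore

$$\max_j f(y_j)-f(p)\le\delta_k.\tag{3.2}$$

Suppose that one of these moves occurs infinitely often with $d_k\ge\epsilon$. Since $L$ is compact, we may pass to a subsequence of those iterations along which each $x_i$ converges. Then $p$ and the $y_j$ also converge, and we use the same letters for the limits.

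In the limit, (3.2) becomes $\max_j f(y_j)\le f(p)$. By (3.1), the $y_j$ all coincide. In the first three rows this says that $x_1=\dots=x_n=z(t)$ for some $t\neq0$, which forces $x_{n+1}=\bar x$. In the last row it says that $z(-1)=z(\rho)$, which forces $x_2=x_1$. In either case the limiting simplex is a point, contradicting $d_k\ge\epsilon$. ∎

## 4. Nelder-Mead in Dimension 1

Here $\bar x=x_1$, and accepting $z(t)$ multiplies the diameter by $|t|$. Lemma 3.2 covers every move, so $d_k\to0$.

### 4.1. Convergence to the minimizer

**Theorem 4.1. (Convergence for $n=1$.)** *Let $f$ be strictly convex on $\mathbb R$ with bounded level sets, let $\Delta_0$ be nondegenerate, and suppose that $\rho\chi\ge1$. Then both vertices converge to $x_{\min}$.*

**Proof.** The values $f_1^{(k)}$ are nonincreasing. If their limit is $f(x_{\min})$, then $x_1^{(k)}\to x_{\min}$ by compactness and uniqueness of the minimizer. The result then follows from $d_k\to0$.

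Otherwise $x_1^{(k)}$ stays a fixed distance from $x_{\min}$. The points $x_2,x_1,x_r,x_e$ lie in that order on a segment of length $(1+\rho\chi)d_k$. For large $k$ this segment misses $x_{\min}$, so $f$ is strictly monotone on it. Since $f_2\ge f_1$, we obtain $f_2>f_1>f_r>f_e$. Thus every late iteration is an expansion, and $d_{k+1}=\rho\chi d_k\ge d_k>0$. This contradicts $d_k\to0$. ∎

### 4.2. Linear convergence with $\rho=1$

Let $\rho=1$, and call a reflection or expansion an *advance*. An advance does not decrease the diameter. If $f_e<f_1$, then $f_r<f_1$ by convexity, and the iteration is an advance. Since $d_k\to0$, there is a first iteration $K$ at which $f_e\ge f_1$. As in [6], we obtain the rate by comparing successive contractions.

**Theorem 4.2. (Linear convergence for $n=1$.)** *Let $f$ be strictly convex on $\mathbb R$ with bounded level sets, let $\Delta_0$ be nondegenerate, and let $\rho=1$. There is an integer $M$, depending only on $\chi$ and $\gamma$, such that $d_{k+M}\le\frac12d_k$ for all $k\ge K$.*

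**Proof.** The intervals $I_k=\{x:f(x)\le f_1^{(k)}\}$ are nested, and the interior of $I_k$ is $\{x:f(x)<f_1^{(k)}\}$. If $t\ge1$ and $f(z(t))\ge f_1$, then $I_k$ contains $x_1$ but has none of $x_2,x_1,z(t)$ in its interior. Its length then satisfies $|I_k|\le td_k$. In particular,

$$|I_K|\le\chi d_K,\qquad\text{and}\qquad |I_k|\le d_k\ \text{ at every contraction.}\tag{4.1}$$

An advance at iteration $j$ moves the best vertex a distance $d_{j+1}\ge d_j$ into the interior of $I_j$, so $d_{j+1}<|I_j|$. Consecutive advances move in the same direction. Hence a run of advances starting at iteration $j$ has length at most $|I_j|/d_j$. By (4.1), this is at most $\chi$ for $j=K$, and at most $1/\gamma$ just after a contraction. Fix an integer $N>\max(\chi,1/\gamma)$. From iteration $K$ on, any $N$ consecutive iterations include a contraction.

Let $k<k'$ be successive contractions, and let $k<j\le k'$. Then $d_j=\gamma\chi^i d_k$ for some integer $i\ge0$. Also $d_j<d_k$: this is clear for $j=k+1$, and otherwise $d_j<|I_{j-1}|\le|I_k|\le d_k$. Thus $d_j\le\theta d_k$, where $\theta$ is the largest number of the form $\gamma\chi^i$ below 1.

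Starting from any $k\ge K$, the diameter grows by a factor of at most $\chi^N$ before the first contraction, and $mN$ iterations include at least $m$ contractions. Hence $d_{k+mN}\le\chi^N\theta^m d_k$. Take $M=mN$, with $m$ chosen so that $\chi^N\theta^m\le\frac12$. ∎

## 5. Nelder-Mead in Dimension 2

**Theorem 5.1. (Diameters tend to zero for $n=2$.)** *Let $f$ be strictly convex on $\mathbb R^2$ with bounded level sets, let $\Delta_0$ be nondegenerate, and let $\rho=1$, $\chi>1$ and $0<\gamma<1$. Then*

$$\lim_{k\to\infty}\operatorname{diam}(\Delta_k)=0.$$

**Proof.** A reflection replaces $x_3$ by $x_1+x_2-x_3$. This rotates the triangle through $180^\circ$ about $\bar x$, so it preserves the diameter.

Fix $k$, and consider the lattice $\Lambda=x_1+\mathbb Z(x_2-x_1)+\mathbb Z(x_3-x_1)$ determined by $\Delta_k$. It contains $a+b-c$ whenever it contains $a$, $b$ and $c$. As long as only reflections occur, the vertices therefore remain in the finite set $\Lambda\cap L$. No triangle can recur, since the sum of the vertex values strictly decreases. Hence there is a first iteration $k'\ge k$ that is not a reflection, and $d_k=d_{k'}$. By Lemma 3.2, $d_{k'}\to0$ as $k\to\infty$. ∎

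**Corollary 5.1. (Common limit of the vertex values.)** *Under the hypotheses of Theorem 5.1, the values $f_1^{(k)},f_2^{(k)},f_3^{(k)}$ converge to the same limit.*

**Proof.** The sequence $f_1^{(k)}$ is nonincreasing and bounded below. Since $f$ is uniformly continuous on $L$ and $d_k\to0$, we have $f_3^{(k)}-f_1^{(k)}\to0$. ∎

## 6. Nelder-Mead in Dimensions 3 and Higher

This section shows that the lattice step cannot be replaced by an argument valid in all dimensions.

When $\rho=1$, a reflection in any dimension preserves the sum of the squared edge lengths. Indeed,

$$\sum_{i\le n}\|x_i-y\|^2=\sum_{i\le n}\|x_i-\bar x\|^2+n\|y-\bar x\|^2$$

is unchanged when $y$ is replaced by $2\bar x-y$. This sum of squared edge lengths is comparable to $d_k^2$. By Lemma 3.2, the diameters for a strictly convex function with bounded level sets therefore tend to zero unless the algorithm eventually performs only reflections. For $n\ge3$, that can happen.

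**Theorem 6.1. (Endless reflection for $n\ge3$.)** *Let $n\ge3$ and $\rho=1$. There are a $C^\infty$ function $f$ on $\mathbb R^n$ with $\nabla^2f\succeq I$ and a nondegenerate simplex $\Delta_0$ for which every iteration is a reflection. Moreover, $d_k=1$ and $f_2^{(k)}-f_1^{(k)}\ge1$ for all $k$.*

**Proof.** We construct the simplices first and then fit a function to them. Part (i) adapts Świerczkowski's argument that chains of regular tetrahedra never close [10]; see also [1]. The scheduling in part (ii) is the one used for countable intersections in Schmidt's games [9].

**(i) Chains do not repeat vertices.** Start with a regular simplex with unit edges. A *step* replaces a vertex $y$ by $\frac2n s-y$, where $s$ is the sum of the other vertices. This is the mirror image of $y$ in the opposite facet, so the simplex remains regular with unit edges. A *chain* is a sequence of steps in which no step removes the vertex created by the preceding step.

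Since $2/n$ is not an integer, there is a prime $\ell$ for which $q=|2/n|_\ell>1$. Define the size of a vertex as the largest $\ell$-adic absolute value of its barycentric coordinates relative to the first simplex. The initial vertices have size 1, and the first new vertex has size $q$. Each later step retains the newest vertex, whose size exceeds that of all the others. By the ultrametric inequality and induction, the $j$th new vertex has size $q^j$. Thus each new vertex differs from all earlier ones.

Two chains that leave the same simplex by different first steps create no common vertex, because running one backward and then the other forward gives a chain. Up to congruence, there are only finitely many such pairs with at most $m$ steps each. Hence there is $\eta_m>0$ such that vertices created by the two chains within $m$ steps are always at least $2\eta_m$ apart.

**(ii) A chain with isolated vertices.** Let $\Delta_0$ be regular with unit edges and vertices $0,y_1,\dots,y_n$. We construct an infinite chain that never removes $0$. Write $y_{n+k}$ for the vertex created at step $k\ge1$. Every $y_i$ will be a unit vector.

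Write $k$ as $2^{i-1}$ times an odd number. Then $i\le k$, so $y_i$ is already defined before step $k$. At least $n-1\ge2$ vertices are eligible for removal. By (i), at most one choice begins a chain that creates, within $2^i$ steps, a vertex at distance less than $\eta_{2^i}$ from $y_i$. Make another choice.

The steps assigned to a given $i$ recur with period $2^i$. Thus every vertex created from step $2^{i-1}$ on is at distance at least $\eta_{2^i}$ from $y_i$. Each $y_i$ is therefore isolated in the set $V=\{0,y_1,y_2,\dots\}$.

**(iii) The function.** Let $u_k$ be the vertex removed at step $k$. By (i), these points are distinct. By (ii), there are functions $\psi_k\in C_c^\infty(\mathbb R^n)$ equal to 1 at $u_k$ and to 0 on the rest of $V$. Choose $\epsilon_1>\epsilon_2>\dots>0$ so small that the Hessian norm of $\epsilon_k\psi_k$, and all its derivatives of order at most $k$, are bounded by $2^{-k}$. Then

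$$f(x)=\|x\|^2+\sum_{k\ge1}\epsilon_k\psi_k(x)$$

is $C^\infty$ and satisfies $\nabla^2f\succeq I$. We have $f(0)=0$ and $f(u_k)=1+\epsilon_k$, while $f=1$ at every other point of $V$.

Just before step $k$, the worst vertex is $u_k$. The vertex $u_{k+1}$ is also present, since it is not the one created by step $k$. The reflection point is none of $0,u_1,\dots,u_{k+1}$, so

$$f_1=0<f_r<1+\epsilon_{k+1}=f_n.$$

The algorithm therefore accepts the reflection, and by induction it follows the chain forever. ∎

No expansion is ever tried in this example. Hence the planar convergence theorem of [5], for the algorithm without expansions, also has no analogue for $n\ge3$.

## 7. Conclusions and Open Questions

The planar theorem rests on two separate facts. Expansions and contractions occur at small simplices in the limit, in every dimension. Runs of reflections with $\rho=1$ are finite when $2/n$ is an integer, that is, when $n\le2$. Besides bounded level sets, the proof of Theorem 5.1 uses only continuity and (3.1). It therefore also covers continuous strictly quasiconvex functions with bounded level sets.

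Our argument does not decide the questions raised in [6] of whether the triangles always converge to a single point, and whether they converge to the minimizer for $x^2+y^2$. Like the proof in [6], it uses the rule that $x_e$ is accepted only when it improves on $x_r$, so it does not cover the original expansion rule of [8]. Finally, the function in Theorem 6.1 is fitted to its orbit. It would be interesting to know whether endless reflection can occur for a strictly convex quadratic.
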